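# How short can the tail be? Sharp limits for MPC with a finite-tail cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-tail model predictive control (MPC) obtains its terminal cost from $M$ simulated steps of a stabilizing feedback. We determine how small $M$ can be if the terminal cost may be *any* function of these steps. We consider quadratic stage costs and plants of arbitrary dimension on which the feedback yields a linear loop with decay rate $\rho$ and modal overshoot $C$. The standard terminal decrease condition can be guaranteed if and only if $M>\log C/\log(1/\rho)$, so the threshold of Köhler and Allgöwer (2021) cannot be improved in general. If the poles are real, however, the exact threshold is a ratio of elliptic integrals that grows only logarithmically in the settling time $1/(1-\rho)$. Explicit plant-independent weights attain it, and they also work locally for nonlinear loops with such a linearization. Above either threshold, prediction horizon one is stabilizing. One step or more below it, for fixed $\rho$ and $C\to\infty$, the worst-case globally stabilizing horizon over constrained nonlinear plants is asymptotically the same as with no terminal cost. For real poles, approximating the infinite-tail cost to a fixed small relative error takes on the order of $1/\sqrt{1-\rho}$ steps.

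## 1. Introduction

Stability of model predictive control (MPC) is usually ensured by a terminal cost that is a control Lyapunov function (CLF) (Mayne et al., 2000). Such a function has to be redesigned whenever the setpoint or the model changes. A finite-tail cost avoids this: a known feedback is simulated for $M$ steps from the terminal state and the stage costs are summed. The simulation is repeated in every evaluation of the objective, and the known bounds on $M$ are proportional to the settling time. Summation is only one way of using the simulated data. Hence, it is natural to ask whether some other use would allow a much shorter tail.

#### Related work

Infinite and finite tails go back to De Nicolao et al. (1998) and Magni et al. (2001). Köhler and Allgöwer (2021) assume that the stage cost under the feedback decays like $C\rho^k$. They show that the finite-tail cost is a relaxed CLF if $C\rho^M<1$, and they bound the stabilizing prediction horizon for every $M$. Köhler et al. (2023) sharpen the horizon bound with a linear programming analysis for general terminal costs. Scaled tails are used by Köhler (2026) in adaptive MPC and, with optimized tail inputs, by Perez et al. (2026). Without a terminal cost, the tight horizon condition is due to Grüne (2009) and Grüne et al. (2010). Each of these results analyses a given cost function. We know of no lower bound that covers all terminal costs computable from a rollout.

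Lyapunov functions built from several future states are studied by Ahmadi and Parrilo (2008). Zolotarev's rational functions give the optimal parameters of the ADI iteration for Lyapunov equations (Wachspress, 1988). That iteration solves shifted linear systems with the system matrix, which a short simulation does not provide.

#### Contribution

We let the terminal cost be an arbitrary non-negative function of the rollout. The stage cost is quadratic, and the worst case is taken over plants of any dimension whose loop under the tail feedback is linear, with modal overshoot $C$ and poles in a given region (Assumption 1).

- For poles in the disc of radius $\sqrt\rho$, a CLF can be guaranteed if and only if $C\rho^M<1$. For real poles, the exact condition is $M>\mu(1/C)/\mu(\rho)$, where $\mu$ is the Grötzsch modulus. This replaces the linear dependence on the settling time by a logarithmic one (Theorem 6). The construction extends locally to nonlinear loops (Corollary 7).
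- Below the threshold, the closed loop itself fails on some constrained nonlinear plant. The horizons at which this happens are described by the known condition for MPC without a terminal cost, up to one explicit factor (Theorem 8, Corollary 9). For quadratic weights and horizon one, unconstrained linear plants give the same threshold asymptotically as $C\to\infty$ (Proposition 10).
- For real poles, $C\ge5$, $\rho\ge1/2$ and $\delta\le1$, the shortest tail giving a CLF within a factor $1+\delta$ of the infinite-tail cost has length $\Theta(\log(C/\delta)/\sqrt{1-\rho})$ (Theorem 11).

#### Notation

We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $\|x\|_Q^2=x^\top Qx$. For a polynomial $g(z)=\sum_k c_kz^k$ and a sequence of vectors $y=(y_k)$, let $g[y]:=\sum_k c_ky_k$. For $r\in(0,1)$, let $\mathbb D_r:=\{z\in\mathbb C:|z|^2\le r\}$ and $\mathbb L_r:=[-\sqrt r,\sqrt r]$.

## 2. MPC with a general finite tail

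This section introduces the setup (Sec. 2.1), the class of feedback loops (Sec. 2.2), and the admissible terminal costs (Sec. 2.3).

### 2.1 Setup

The plant is $x(t+1)=f(x(t),u(t))$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f$ continuous and $f(0,0)=0$. The constraint is $(x,u)\in\mathbb Z$, where $\mathbb Z$ is closed and $0\in\operatorname{int}(\mathbb Z)$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Since $\ell$ is coercive, we do not require a compact input set.

### 2.2 Stabilizing feedback

Let $\kappa$ be a continuous feedback with $\kappa(0)=0$, and put $f_\kappa(x):=f(x,\kappa(x))$ and $\ell_\kappa(x):=\ell(x,\kappa(x))$. The *rollout* from $x$ is
$$
y_k(x):=\big(Q^{1/2}f_\kappa^k(x),\,R^{1/2}\kappa(f_\kappa^k(x))\big),\qquad k\ge0,
$$
so that $\|y_k\|^2$ is the $k$-th stage cost. Throughout, $C>1$, $\rho\in(0,1)$ and $\sigma:=\sqrt\rho$. Köhler and Allgöwer (2021) require that, near the origin, the rollout is feasible and satisfies
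$$
\|y_k(x)\|^2\le C\rho^k\|x\|_Q^2,\qquad k\ge0.\tag{1}
$$
We refine this condition by a compact pole region $\Omega\subseteq\mathbb D_\rho$.

**Assumption 1.** (Pole region and modal overshoot)

(a) For all $x$, we have $\kappa(x)=Kx$, $f_\kappa(x)=Ax$ and $(x,Kx)\in\mathbb Z$.

(b) There is a real matrix $T$ with $Q+K^\top RK\preceq T^\top T\preceq CQ$ such that $TAT^{-1}$ is normal and has its spectrum in $\Omega$.

Let $\mathcal P(C,\Omega)$ be the class of all problems $(f,\mathbb Z,Q,R,\kappa)$, of any dimension, that satisfy Assumption 1. The dynamics may be nonlinear for $u\ne Kx$. Let $\mathcal A(C,\Omega)$ be the set of matrices $A$ that satisfy (b) with $Q=I$ and $K=0$.

For real polynomials $g$ and $h$, Assumption 1 gives
$$
C^{-1}\|Tg(A)x\|^2\le\|g[y]\|^2\le\|Tg(A)x\|^2,\tag{2a}
$$
$$
|g|\le|h|\text{ on }\Omega\quad\Longrightarrow\quad\|Tg(A)x\|\le\|Th(A)x\|.\tag{2b}
$$
Together with $T^\top T\preceq CQ$, this shows that (1) holds globally with the same constants. Hence, all our counterexamples satisfy (1).

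### 2.3 MPC formulation

**Definition 2.** (Tail rule) A *tail rule* of length $M\ge1$ sets
$$
V_{\mathrm f}(x):=F\big(y_0(x),\dots,y_{M-1}(x)\big)
$$
with some function $F:(\mathbb R^{n+m})^M\to\mathbb R_{\ge0}$. No regularity is required of $F$. It may depend on $n,m,Q,R,\kappa,C,\Omega$ and the prediction horizon, but not on $f$ or $\mathbb Z$. The rule is *quadratic* if $F=\sum_{i,j}G_{ij}y_i^\top y_j$ with one matrix $G\succ0$ for all problems. It is *valid* on $\mathcal P(C,\Omega)$ if every problem in this class satisfies
$$
\ell_\kappa(x)+V_{\mathrm f}(f_\kappa(x))\le V_{\mathrm f}(x)\qquad\text{for all }x.\tag{3}
$$

The usual finite-tail cost is the quadratic rule with $G=I$. Given a horizon $N\ge1$, the MPC solves
$$
V_N(x(t)):=\min_{u(\cdot|t)}\ \sum_{k=0}^{N-1}\ell(x(k|t),u(k|t))+V_{\mathrm f}(x(N|t)),\tag{4}
$$
subject to the dynamics, $x(0|t)=x(t)$, and the constraints along the $N$ predicted steps and the $M$ tail steps. The first optimal input is applied.

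For a valid quadratic rule, appending $\kappa$ to the shifted solution gives $V_N(x(t+1))\le V_N(x(t))-\ell(x(t),u(t))$, and (3) gives $V_N\le V_{\mathrm f}$ (Mayne et al., 2000). Thus, for every $N\ge1$, the origin is globally exponentially stable and the closed-loop cost is at most $V_N(x(0))$.

## 3. Theoretical analysis

We first find the shortest valid tail (Sec. 3.1). We then study the closed loop for shorter tails (Sec. 3.2) and the tail length needed for performance (Sec. 3.3).

Let $\mathsf K(r)$ be the complete elliptic integral of the first kind with modulus $r$, and let $\mu(r):=\frac\pi2\mathsf K(\sqrt{1-r^2})/\mathsf K(r)$ be the Grötzsch modulus. To treat both pole regions at once, set
$$
\varphi(r):=\log(1/r)\ \text{ if }\Omega=\mathbb D_\rho,\qquad\varphi(r):=\mu(r)\ \text{ if }\Omega=\mathbb L_\rho .
$$
In both cases, $\varphi$ is a smooth decreasing bijection from $(0,1)$ to $(0,\infty)$. Define
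$$
\underline M:=\frac{\varphi(1/C)}{\varphi(\rho)},\qquad r_M:=\varphi^{-1}(M\varphi(r)),\qquad\lambda_M:=\frac{\rho}{\varphi^{-1}(\varphi(1/C)/M)},
$$
and write $\rho_M$ for $r_M$ at $r=\rho$. The conditions $M>\underline M$, $C\rho_M<1$ and $\lambda_M<1$ are equivalent. For the disc, $\rho_M=\rho^M$ and $\lambda_M=\rho C^{1/M}$.

We use two classical facts. First, $\mu(r)\mu(\sqrt{1-r^2})=\pi^2/4$ and $\log(1/r)<\mu(r)<\log(4/r)$ (Anderson et al., 1997, Ch. 5). For real poles, this yields
$$
\frac2{\pi^2}\log(C)\log\frac1{1-\rho^2}<\underline M<\frac2{\pi^2}\log(4C)\log\frac{16}{1-\rho^2}.\tag{5}
$$

The second fact is Jacobi's transformation of order $M$ (Akhiezer, 1990; Ng and Tsang, 2015). Let $\varphi=\mu$, let cd denote the Jacobi elliptic function, and put
$$
a_i:=\sqrt r\,\operatorname{cd}\!\Big(\tfrac{2i-1}M\mathsf K(r);r\Big),\qquad b(z):=\prod_{i=1}^M\frac{z-a_i}{1-a_iz}.\tag{6}
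$$
Then $b(\sqrt r\operatorname{cd}(t\mathsf K(r);r))=\sqrt{r_M}\operatorname{cd}(tM\mathsf K(r_M);r_M)$ for $t\in[0,2]$. In particular, the values $t=2i/M$ give points $z_0>\dots>z_M$ in $\mathbb L_r$ with
$$
b(z_i)=(-1)^i\sqrt{r_M},\qquad\max_{\mathbb L_r}|b|=\sqrt{r_M}.\tag{7}
$$

### 3.1 The shortest valid tail

Proposition 3 constructs valid rules, and Propositions 4 and 5 provide the matching obstruction.

**Proposition 3.** Let $\Omega\subseteq\mathbb D_\rho$ be compact and $a_1,\dots,a_M\in(-1,1)$. Define $p:=\prod_i(z-a_i)$, $q:=\prod_i(1-a_iz)$ and
$$
g_j:=\prod_{i<j}(z-a_i)\prod_{i>j}(1-a_iz),\qquad W:=\sum_{j=1}^M(1-a_j^2)\,\|g_j[y]\|^2.
$$
Suppose that $\zeta:=\max_\Omega|p/q|$ satisfies $C\zeta^2<1$. Then $V_{\mathrm f}=\omega W$ is a valid quadratic rule of length $M$ for every
$$
\omega\ge\underline\omega:=\frac{C}{(1-C\zeta^2)\min_\Omega|q|^2}.
$$

**Proof.** The $g_j$ have degree less than $M$. They are linearly independent: evaluate a vanishing combination at $a_1$, divide by $z-a_1$, and repeat. Thus, $W$ is a quadratic rule of length $M$.

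Let $p_j:=\prod_{i\le j}(z-a_i)\prod_{i>j}(1-a_iz)$, so that $p_{j-1}=(1-a_jz)g_j$ and $p_j=(z-a_j)g_j$. Any vectors $v,v'$ satisfy
$$
(1-a^2)(\|v\|^2-\|v'\|^2)=\|v-av'\|^2-\|v'-av\|^2 .
$$
For $a=a_j$, $v=g_j[y]$ and $v'=(zg_j)[y]$, the right-hand side is $\|p_{j-1}[y]\|^2-\|p_j[y]\|^2$. Summing over $j$ gives the classical Schur–Cohn identity
$$
W(x)-W(f_\kappa(x))=\|q[y]\|^2-\|p[y]\|^2.\tag{8}
$$
By (2), the right-hand side is at least
$$
(C^{-1}-\zeta^2)\|Tq(A)x\|^2\ge(C^{-1}-\zeta^2)\min_\Omega|q|^2\,\|y_0\|^2=\ell_\kappa(x)/\underline\omega.\qquad\square
$$

The choice $a_i=0$ gives the usual finite-tail cost. In general, the *rational* function $p/q$ decides validity, although only polynomial filters are applied to the rollout and no matrix is inverted.

Next, we show that for $M\le\underline M$, a stable loop can imitate a rotation, or even a growing spiral, for $M$ steps.

**Proposition 4.** Let $\Omega\in\{\mathbb D_\rho,\mathbb L_\rho\}$ and $0<\lambda\le\lambda_M$. There are $A\in\mathcal A(C,\Omega)$ of size $M+1$, an orthogonal matrix $U$ and a vector $v\ne0$ such that
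$$
A^kv=\lambda^{k/2}U^kv,\qquad k\in\mathbb I_{[0,M]}.\tag{9}
$$

**Proof.** Put $r:=\rho/\lambda_M$, so that $r_M=1/C$. It suffices to find $A_0$ in $\mathcal A(C,\mathbb D_r)$ or $\mathcal A(C,\mathbb L_r)$, respectively, with $A_0^kv=U^kv$ for $k\le M$. Then $A=\sqrt\lambda A_0$ works because $\lambda r\le\rho$. We use contractions with a rank-one defect, as in the extremal problem of Pták (1968). The scaling in Part III is in the spirit of Bauer (1963).

**Part I: The disc.** Let $U$ be the cyclic shift of the basis $e_0,\dots,e_M$. Take $T:=\operatorname{diag}(r^{(k-M)/2})_{k=0}^M$, $A_0:=\sqrt r\,T^{-1}UT$ and $v:=e_0$. Then $I\preceq T^\top T\preceq r^{-M}I=CI$, and $A_0e_k=e_{k+1}$ for $k<M$.

**Part II: The rollout for real poles.** With the points $z_i$ from (7), define
$$
D:=\operatorname{diag}(z_i),\qquad\Gamma_{ij}:=\frac1{1-z_iz_j},\qquad A_0:=\Gamma^{1/2}D\Gamma^{-1/2}.
$$
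Here $\Gamma\succ0$, as it is the Gram matrix of the linearly independent sequences $(z_i^k)_{k\ge0}$. Since $\Gamma-D\Gamma D=\mathbf 1\mathbf 1^\top$, we have $I-A_0^\top A_0=hh^\top$ with $h=\Gamma^{-1/2}\mathbf 1$. Thus, $A_0$ is isometric on $h^\perp$, and some orthogonal $U$ agrees with $A_0$ on $h^\perp$. The $M$ equations $h^\top A_0^kv=0$, $k\in\mathbb I_{[0,M-1]}$, have a solution $v\neq0$ in $\mathbb R^{M+1}$. By induction, $A_0^kv=U^kv$ for $k\le M$.

**Part III: The overshoot for real poles.** Let $\psi(z):=\prod_{i=0}^M\frac{z-z_i}{1-z_iz}$. The derivatives $\psi'(z_i)$ alternate in sign, with $\psi'(z_0)>0$. Hence, $\operatorname{diag}(1/\psi'(z_i))=S\Delta$ with $S=\operatorname{diag}((-1)^i)$ and a diagonal matrix $\Delta\succ0$. We apply the residue theorem on the unit circle and substitute $z=1/w$, using $\psi(1/w)=1/\psi(w)$:
$$
(\Gamma S\Delta\Gamma)_{ik}=\frac1{2\pi\mathrm i}\oint\frac{dz}{\psi(z)(1-z_iz)(1-z_kz)}=\frac1{2\pi\mathrm i}\oint\frac{\psi(w)\,dw}{(w-z_i)(w-z_k)}.
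$$
The last expression is $\psi'(z_i)$ for $i=k$ and zero otherwise. Therefore, $H:=\Delta^{1/2}\Gamma\Delta^{1/2}$ satisfies $HSH=S$, that is, $SHS=H^{-1}$.

The function $b$ in (6) is analytic and bounded by one in the unit disc. By Pick's theorem, the matrix with entries $(1-b(z_i)b(z_j))/(1-z_iz_j)$ is positive semidefinite. By (7) and $r_M=1/C$, this reads $\Gamma\succeq C^{-1}S\Gamma S$, or equivalently $H\succeq C^{-1}H^{-1}$. It follows that $H\succeq C^{-1/2}I$, and then also $H^{-1}=SHS\succeq C^{-1/2}I$.

Finally, set $T:=C^{1/4}\Delta^{-1/2}\Gamma^{-1/2}$. Then $TA_0T^{-1}=D$, and the eigenvalues of $TT^\top=C^{1/2}H^{-1}$ lie in $[1,C]$. Hence, $I\preceq T^\top T\preceq CI$. $\square$

**Proposition 5.** Let $\Omega\in\{\mathbb D_\rho,\mathbb L_\rho\}$, $1\le\lambda\le\lambda_M$ and $c>0$. For every function $F:(\mathbb R^{M+1})^M\to\mathbb R_{\ge0}$, there are $A\in\mathcal A(C,\Omega)$ and $\xi\ne0$ with
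$$
c\|\xi\|^2+F(A\xi,\dots,A^M\xi)>\lambda F(\xi,\dots,A^{M-1}\xi).\tag{10}
$$
For $\lambda=1$, the norm of $\xi$ can be prescribed.

**Proof.** Take $A,U,v$ from Proposition 4, with $v$ scaled as desired. For $j\ge0$, set $A_j:=U^jAU^{-j}\in\mathcal A(C,\Omega)$ and $\xi_j:=\lambda^{j/2}U^jv$. By (9), $A_j^k\xi_j=\xi_{j+k}$ for $k\le M$. Let $F_j:=F(\xi_j,\dots,\xi_{j+M-1})$. If (10) failed for all pairs $(A_j,\xi_j)$, then
$$
\lambda^{-j-1}F_{j+1}\le\lambda^{-j}F_j-c\|v\|^2/\lambda\qquad\text{for all }j\ge0.
$$
This contradicts $F\ge0$. $\square$

**Theorem 6.** Let $\Omega\in\{\mathbb D_\rho,\mathbb L_\rho\}$. A tail rule of length $M$ that is valid on $\mathcal P(C,\Omega)$ exists if and only if $M>\underline M$, that is,
$$
M>\frac{\log C}{\log(1/\rho)}\ \text{ for }\Omega=\mathbb D_\rho,\qquad M>\frac{\mu(1/C)}{\mu(\rho)}\ \text{ for }\Omega=\mathbb L_\rho .
$$
In this case, the rule can be chosen quadratic. If $M\le\underline M$, then for every rule, every $c\in(0,1]$ and every $\epsilon>0$, some unconstrained linear plant in the class violates $V_{\mathrm f}(f_\kappa(x))\le V_{\mathrm f}(x)-c\,\ell_\kappa(x)$ at a point with $\|x\|=\epsilon$.

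**Proof.** If $M>\underline M$, apply Proposition 3 with $a_i=0$ for the disc, and with the zeros (6) at $r=\rho$ for real poles. In both cases, $\zeta^2=\rho_M<1/C$.

If $M\le\underline M$, then $\lambda_M\ge1$. Fix $n=M+1$, $m=1$, $Q=I$, $R=1$ and $\kappa=0$. Apply Proposition 5 with $\lambda=1$ to the restriction of the rule to rollouts with zero input. Any linear plant with the resulting system matrix $A$ violates the inequality at $x=\xi$. $\square$

Under (1) alone, the usual tail divided by $1-C\rho^M$ satisfies (3) locally whenever $C\rho^M<1$. Hence, the threshold for the disc is also exact for the assumption of Köhler and Allgöwer (2021). The shorter tails of Proposition 3 extend to nonlinear loops as follows.

**Corollary 7.** In the setup of Section 2.1, let $f_\kappa$ and $\kappa$ be differentiable at the origin, with Jacobians $A$ and $K$ satisfying Assumption 1(b). Use a rule from Proposition 3 with $\omega>\underline\omega$. Then there is $\overline V>0$ such that, for every $N\ge1$, Problem (4) is recursively feasible and the origin is asymptotically stable on $\{V_N\le\overline V\}$. This set is a neighbourhood of the origin.

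**Proof.** The vectors $y_0,\dots,y_M$ differ from those of the linearization by $o(\|x\|)$. By the proof of Proposition 3, $V_{\mathrm f}-V_{\mathrm f}\circ f_\kappa-\ell_\kappa$ is therefore a positive definite quadratic form plus $o(\|x\|^2)$. Thus, on a small ball, (3) holds and the first $M+1$ steps of the rollout are feasible.

As $G\succ0$, the function $V_{\mathrm f}$ is globally bounded below by a positive multiple of $\|x\|^2$. So some set $\mathbb X_{\mathrm f}=\{V_{\mathrm f}\le\overline V\}$ lies in this ball and is invariant under $f_\kappa$. If $V_N(x)\le\overline V$, the optimal terminal state lies in $\mathbb X_{\mathrm f}$, as in Limon et al. (2006). Appending $\kappa$ then gives feasibility and a decrease of $V_N$ by the stage cost. Finally, $\|x\|_Q^2\le V_N(x)\le V_{\mathrm f}(x)$ on $\mathbb X_{\mathrm f}$. $\square$

### 3.2 The closed loop below the threshold

Condition (3) is only sufficient for stability, so a shorter tail might still reduce the required horizon. Define
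$$
\gamma:=\frac C{1-\rho},\qquad\gamma_k:=\gamma(1-\rho^k),\qquad\beta_N:=\gamma_N\prod_{k=2}^N\Big(1-\frac1{\gamma_k}\Big).
$$
By Grüne et al. (2010, Thm. 5.4), MPC without a terminal cost is globally asymptotically stabilizing if $\beta_N<1$ and the $k$-step optimal costs are at most $\gamma_k\|x\|_Q^2$ for all $k$ and $x$. The second requirement holds on $\mathcal P(C,\Omega)$. Since $\beta_1=C$ and $\beta_{k+1}/\beta_k=1-(1-C\rho^k)/\gamma_k\ge1-1/\gamma$, we have
$$
C(1-1/\gamma)^{N-1}\le\beta_N\le\gamma(1-1/\gamma)^{N-1}.\tag{11}
$$
The next theorem shows that no rule with $M<\underline M$ can relax the condition $\beta_N<1$ by more than the factor $1-1/\lambda_M$.

**Theorem 8.** Let $\Omega\in\{\mathbb D_\rho,\mathbb L_\rho\}$ and $M<\underline M$. Suppose that $N=1$ or
$$
(1-1/\lambda_M)\,\beta_N\ge1.\tag{12}
$$
Then, for every tail rule of length $M$, there is a problem in $\mathcal P(C,\Omega)$ with smooth $f$, nonconvex $\mathbb Z$ and $n\le M+2$ whose MPC closed loop has a nonzero equilibrium, for every choice of minimizers.

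**Proof.** Part I explains how to prescribe transitions. Part II treats $N=1$. Part III treats $N\ge2$ by attaching the state from Proposition 5 to a chain of the type used in the converse result of Grüne (2009). All weights $Q,R$ are identity matrices.

**Part I:** Suppose that $(A,K)$ satisfies Assumption 1(b), and that finitely many transitions $(x,u)\mapsto x'$ are given, with distinct pairs $(x,u)$ and $u\ne Kx$. We realize them by adding to the map $(x,u)\mapsto Ax$ smooth bumps whose supports are disjoint and avoid the graph of $\kappa$. Let $\mathbb Z$ consist of this graph, the given pairs, and a closed ball around the origin. The resulting problem lies in $\mathcal P(C,\Omega)$. We take the radius of the ball smaller than the norms of the finitely many nonzero states at which inputs are chosen below. At these states, only $Kx$ and the prescribed inputs are admissible.

**Part II:** Choose $C'\in(1,C)$ with $M\le\varphi(1/C')/\varphi(\rho)$. Put $c:=C/C'-1$, $n=m=M+1$ and $\kappa(x):=\sqrt c\,x$. Apply Proposition 5 with $C'$, this $c$ and $\lambda=1$ to the rule restricted to vectors of the form $(x,\sqrt c\,x)$. If $T$ certifies $A\in\mathcal A(C',\Omega)$, then $\sqrt{1+c}\,T$ certifies Assumption 1(b) with the constant $C$.

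Prescribe $(\xi,0)\mapsto\xi$. This move costs $\|\xi\|^2+V_{\mathrm f}(\xi)$. The only alternative costs $(1+c)\|\xi\|^2+V_{\mathrm f}(A\xi)$, which is larger by (10). Hence, $\xi$ is an equilibrium.

**Part III:** Let $n=M+2$, $m=1$ and $\kappa(x):=\sqrt{C-1}\,x_n$. Apply Proposition 5 with $c=1$ and $\lambda=\lambda_M$ to the rule restricted to rollouts whose input and last state component vanish. With the resulting $A$ and $\xi$, let the loop under $\kappa$ be $\bar A:=\operatorname{diag}(A,\sigma)$. Assumption 1(b) holds with $\operatorname{diag}(T,\sqrt C)$. Define
$$
w_1:=(\xi,0),\qquad J_0:=V_{\mathrm f}(w_1),\qquad J_1:=\|w_1\|^2+V_{\mathrm f}(\bar Aw_1),
$$
so that $J_1>\lambda_MJ_0$ by (10). For $k\in\mathbb I_{[2,N]}$, set
$$
\ell_k:=\frac{J_{k-1}}{\gamma_k-1},\qquad J_k:=J_{k-1}+\ell_k=\gamma_k\ell_k,\qquad w_k:=(0,\sqrt{\ell_k}).
$$
Then $J_{k-1}=(1-1/\gamma_k)J_k$, and (12) gives
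$$
\ell_N=J_1/\beta_N\le(1-1/\lambda_M)J_1<J_1-J_0.\tag{13}
$$

Assume for now that the points $\sigma^jw_k$, $j\in\mathbb I_{[0,N]}$, $k\in\mathbb I_{[2,N]}$, are distinct. Prescribe the *advancing* moves $(w_k,0)\mapsto w_{k-1}$, $k\in\mathbb I_{[2,N]}$, and the *waiting* move $(w_N,-\epsilon)\mapsto w_N$ with a small $\epsilon>0$. Only finitely many input sequences are feasible from $w_N$.

A sequence that does not start by waiting advances to some $w_k$, $k\in\mathbb I_{[1,N]}$, and then follows $\kappa$ for the remaining $k$ steps. For $k\ge2$, these steps cost $\gamma_k\ell_k=J_k$, and the terminal cost is non-negative. For $k=1$, the last step and the terminal cost add up to $J_1$. In each case, the total is at least $\sum_{i=k+1}^N\ell_i+J_k=J_N$.

Waiting once and then advancing $N-1$ times ends at $w_1$ and costs
$$
\ell_N+\epsilon^2+(J_N-J_1)+J_0 .
$$
By (13), this is less than $J_N$ for small $\epsilon$. Thus, every minimizer starts by waiting, and $w_N$ is an equilibrium.

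If the points $\sigma^jw_k$ are not distinct, an arbitrarily small change of the last components of $w_2,\dots,w_N$ makes them so. The values $J_0$ and $J_1$ are unaffected and the stage costs change continuously, so the strict comparison persists. $\square$

Let $N^\star(M)$ be the smallest horizon at which some rule of length $M$ makes the MPC globally asymptotically stabilizing on all of $\mathcal P(C,\Omega)$.

**Corollary 9.** Let $\Omega\in\{\mathbb D_\rho,\mathbb L_\rho\}$. Then $N^\star(M)=1$ for $M>\underline M$. For fixed $\rho$ and $C\to\infty$,
$$
N^\star(M)=(1+o(1))\,\gamma\log\gamma\qquad\text{uniformly in }1\le M\le\underline M-1.
$$

**Proof.** The first claim follows from Theorem 6. The rule $F=0$ and (11) give $N^\star\le2+\gamma\log\gamma$.

For the lower bound, $r=\rho/\lambda_M$ satisfies $\varphi(r)=\varphi(\rho)\underline M/M\ge\varphi(\rho)(1+1/\underline M)$. The function $\varphi$ is Lipschitz on $[\rho/2,\rho]$, and $\underline M=O(\log C)$. Hence, $1-1/\lambda_M=(\rho-r)/\rho\ge c_\rho/\log C$ for large $C$, where $c_\rho>0$ is independent of $C$ and $M$. By (11), Condition (12) holds for all $N\le1+(\gamma-1)\log(c_\rho C/\log C)$. $\square$

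Thus, at most three additional tail steps reduce the best possible horizon from about $\gamma\log\gamma$ to one. For quadratic rules and $N=1$, the threshold also appears on plants with neither nonlinearities nor constraints.

**Proposition 10.** Let $\Omega\in\{\mathbb D_\rho,\mathbb L_\rho\}$, and fix $\rho$ and $\epsilon\in(0,1)$. Let $C$ be sufficiently large and $M\le(1-\epsilon)\underline M$. Then, for every quadratic rule of length $M$, the MPC with $N=1$ destabilizes some unconstrained, open-loop stable linear plant in $\mathcal P(C,\Omega)$.

**Proof.** Let $k:=\lceil\epsilon\underline M/2\rceil$ and $L:=M+k-1\le(1-\epsilon/2)\underline M$. As $C\to\infty$, we have $k\to\infty$, while $\lambda_L$ stays above a constant greater than one. Hence, $\lambda_L^k>4$ for large $C$.

Take $A,U,v$ from Proposition 4 with length $L$ and $\lambda=\lambda_L$, and let $\kappa=0$, $Q=I$, $R=I$. Then $V_{\mathrm f}(x)=\|x\|_P^2$ for some $P\succ0$. Quadratic rules are invariant under orthogonal maps, so (9) gives $\|A^kv\|_P^2=\lambda_L^k\|v\|_P^2>4\|v\|_P^2$.

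The numerical radius $\nu:=\max_{\xi\in\mathbb C^{L+1}\setminus\{0\}}|\xi^*PA\xi|/\xi^*P\xi$ satisfies $\|A^k\|_P\le2\nu^k$ by Berger's power inequality (Pearcy, 1966). Therefore, $\nu>1$. Let $\xi$ be a maximizer, and let the columns of $B$ span its $P$-orthogonal complement.

Consider $x^+=Ax+sBu$ with $s>0$, regarded as a real system of twice the dimension. It lies in $\mathcal P(C,\Omega)$, its terminal cost is $x^*Px$, and its MPC closed loop is $x^+=(I+s^2BB^*P)^{-1}Ax$. As $s\to\infty$, this matrix tends to $\Pi A$, where $\Pi$ is the $P$-orthogonal projection onto the span of $\xi$. The vector $\xi$ is an eigenvector of $\Pi A$ with an eigenvalue of modulus $\nu>1$. Hence, the closed loop is unstable for large $s$. $\square$

### 3.3 Performance

Every valid rule satisfies $V_{\mathrm f}\ge V_\kappa:=\sum_{k\ge0}\|y_k\|^2$. We call a valid rule *$\delta$-accurate* if also $V_{\mathrm f}\le(1+\delta)V_\kappa$ throughout the class. For a $\delta$-accurate quadratic rule, the closed-loop cost is at most $1+\delta$ times the value of (4) with $V_{\mathrm f}=V_\kappa$. This recovers the standard guarantee of infinite-tail MPC up to the factor $1+\delta$.

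**Theorem 11.** Let $\Omega=\mathbb L_\rho$, $\delta\in(0,1]$ and $\theta:=\operatorname{arcosh}(1/\sigma)=\operatorname{artanh}\sqrt{1-\rho}$. A $\delta$-accurate quadratic rule exists if
$$
M\ge\frac1\theta\log\frac{12\sqrt C}\delta .
$$
Conversely, every $\delta$-accurate rule has length
$$
M\ge\frac1{4\theta}\log\frac{C-1}{3\delta}.
$$

**Proof.** Part I combines Chebyshev acceleration (Golub and Varga, 1961) with the available storage of Willems (1972). Part II uses finite propagation speed, as in lower bounds for Krylov methods (cf. Nemirovsky, 1992).

**Part I:** Let $p(z):=\mathcal T_M(z/\sigma)$, where $\mathcal T_M$ is the Chebyshev polynomial. Since $|p|\le1$ on $\Omega$, (2) shows that every rollout satisfies
$$
\|(z^kp)[y]\|^2\le C\|y_k\|^2,\qquad k\ge0.\tag{14}
$$
The zeros of $p$ lie in $(-1,1)$ and are symmetric about the origin. Hence, $|p|\ge p(1)=\cosh(M\theta)$ on the unit circle. Put $\eta:=\sqrt C/\cosh(M\theta)$, and note that $\eta\le\delta/6$.

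Given $w=(w_0,\dots,w_{M-1})$ and a square-summable sequence $d$, let $Y(w,d)$ be the sequence that starts with $w$ and solves $(z^kp)[Y]=d_k$ for $k\ge0$. It is square-summable and linear in $(w,d)$. Parseval's identity gives $\|Y(0,d)\|_2\le\eta\|d\|_2/\sqrt C$. Define
$$
\Sigma(w):=\sup_d\Big(\|Y(w,d)\|_2^2-\frac\eta C\|d\|_2^2\Big).
$$
From $\|Y(w,d)\|_2^2\le\|Y(w,0)\|_2^2/(1-\eta)+\|Y(0,d)\|_2^2/\eta$, we obtain
$$
\|w\|^2\le\Sigma(w)\le\|Y(w,0)\|_2^2/(1-\eta).\tag{15}
$$
The maximization is a strongly concave quadratic problem, and it decouples into identical problems for the vector components. Thus, $F:=\Sigma/(1-\eta)$ is a quadratic rule.

Restricting the supremum to $d_0=p[y]$ and using (14) gives
$$
\Sigma(y_0,\dots,y_{M-1})\ge(1-\eta)\|y_0\|^2+\Sigma(y_1,\dots,y_M),
$$
so $F$ is valid. Moreover, by (14), the rollout equals $Y(w,d)$ with $w=(y_0,\dots,y_{M-1})$ and $\|d\|_2\le\sqrt C\|y\|_2$. Hence, $\|Y(w,0)\|_2\le(1+\eta)\|y\|_2$. With (15) and $\eta\le1/6$,
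$$
V_{\mathrm f}\le\Big(\frac{1+\eta}{1-\eta}\Big)^2V_\kappa\le(1+6\eta)V_\kappa\le(1+\delta)V_\kappa .
$$

**Part II:** Let $U$ be the cyclic shift on a ring of $n>2M$ nodes, and let $A_0:=\frac\sigma2(U+U^\top)$. Let $D$ be diagonal, with entry $1$ at the nodes of distance less than $M$ from node $0$, and $\sqrt C$ elsewhere. Both $A_0$ and $A_1:=DA_0D^{-1}$ lie in $\mathcal A(C,\mathbb L_\rho)$, the latter with $T=\sqrt C\,D^{-1}$.

Take $Q=I$, $\kappa=0$ and the initial state $e_0$. Since $A_1^ke_0=DA_0^ke_0$, the two rollouts agree for $k<M$. Hence, the rule returns the same value for both plants. Validity for $A_1$ and accuracy for $A_0$ imply
$$
(C-1)\sum_{k\ge0}\sum_{|j|\ge M}x_{k,j}^2\le\delta\sum_{k\ge0}\sum_jx_{k,j}^2,\qquad x_{k,j}:=(A_0^ke_0)_j.\tag{16}
$$
Because $\|A_0^ke_0\|^2\le\rho^k$, we may let $n\to\infty$ in (16). Then $j$ ranges over all integers, and $x_{k,j}=\frac1{2\pi}\int_0^{2\pi}(\sigma\cos t)^k\cos(jt)\,dt$.

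By Parseval's identity, the double sum on the right of (16) equals $(1-\rho)^{-1/2}$. With $\vartheta:=\operatorname{arcosh}(1/\rho)$, we have
$$
\sum_k\sigma^kx_{k,j}=\frac1{2\pi}\int_0^{2\pi}\frac{\cos(jt)\,dt}{1-\rho\cos t}=\frac{e^{-|j|\vartheta}}{\sqrt{1-\rho^2}}.
$$
The Cauchy–Schwarz inequality yields $\sum_kx_{k,j}^2\ge e^{-2|j|\vartheta}/(1+\rho)$. Summing over $|j|\ge M$ and using $1-e^{-2\vartheta}\le2\tanh\vartheta=2\sqrt{1-\rho^2}$ turns (16) into
$$
\delta\ge(C-1)(1+\rho)^{-3/2}e^{-2M\vartheta}\ge\tfrac13(C-1)e^{-4M\theta}.
$$
The last step uses $\cosh\vartheta=\cosh^2\theta\le\cosh2\theta$. $\square$

**Remark 12.** (Comparison to the state of the art) For real poles, the gain in Theorem 6 is not a consequence of the stronger assumption alone. The matrix
$$
A=\frac\sigma2\begin{pmatrix}1&C^{-1/2}\\C^{1/2}&1\end{pmatrix}
$$
lies in $\mathcal A(C,\mathbb L_\rho)$, with $T=\operatorname{diag}(\sqrt C,1)$, and $\|A^M\|^2=\rho^M(C+1)^2/(4C)$. Along this loop, the usual tail decreases by $\|x\|^2-\|A^Mx\|^2$. Thus, any multiple of it, as used by Köhler and Allgöwer (2021) or Köhler (2026), can be valid only if
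$$
M>\frac{\log\big((C+1)^2/(4C)\big)}{\log(1/\rho)}.
$$
This is still linear in the settling time, whereas (5) is logarithmic.

**Remark 13.** (Damped complex poles) The logarithmic order does not require real poles. Fix $s\ge0$ and let $\Omega=\{z\in\mathbb D_\rho:|\operatorname{Im}z|\le s(1-|z|)\}$. Take $z\in\Omega$ with $\operatorname{Re}z\ge0$, and put $d=1-|z|$. Then $|1-z|\le(1+2s)d$. Choose $a=1-2^{-i}$ with $1-a\in[d,2d)$. This gives $|1-az|\le(3+2s)d$, and hence
$$
1-\Big|\frac{z-a}{1-az}\Big|^2=\frac{(1-a^2)(1-|z|^2)}{|1-az|^2}\ge\frac1{(3+2s)^2}.
$$
The case $\operatorname{Re}z\le0$ is symmetric. Therefore, Proposition 3 applies to the zeros $\pm(1-2^{-i})$, $0\le i\le\log_2\frac1{1-\sigma}$, each repeated more than $(3+2s)^2\log C$ times. For $C\ge2$ and $\rho\ge1/2$, this gives $M=O(\log C\,\log\frac1{1-\rho})$. The order is optimal by (5), since $\Omega\supseteq\mathbb L_\rho$.

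**Remark 14.** (Scope and trade-offs) The lower bounds concern time-invariant terminal costs that access the model through a single rollout, and their examples have a dimension that grows with $M$. They do not cover schemes with memory, optimized tails, or designs based on the Jacobian. The weights in Proposition 3 depend only on $C$ and $\Omega$, so they need not be recomputed when the setpoint or the model changes within the class. However, they can be large, and the neighbourhood in Corollary 7 can be small. By Theorem 11, no choice of weights makes a tail of logarithmic length accurate as $\rho\to1$ if $\delta<(C-1)/3$.

## 4. Numerical example

We evaluate the bounds for $C=6.9$ and $\rho=0.93$, the constants reported by Köhler and Allgöwer (2021) for a four tank system. They serve as representative values only, and we do not claim that this particular loop satisfies Assumption 1. The last two columns correspond to sampling roughly ten and one hundred times faster.

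| Tail length $M$ | $\rho=0.93$ | $\rho=0.993$ | $\rho=0.9993$ |
|---|---|---|---|
| Disc, shortest valid rule (Thm. 6) | 27 | 275 | 2759 |
| Real poles, valid multiple of the usual tail (Rem. 12) | ≥ 12 | ≥ 117 | ≥ 1166 |
| Real poles, shortest 1-accurate rule (Thm. 11) | ≤ 13 | ≤ 42 | ≤ 131 |
| Real poles, shortest valid rule (Thm. 6) | **4** | **5** | **7** |

For $\rho=0.93$ and $M=4$, the zeros (6) are approximately $\pm0.9376$ and $\pm0.5280$. They give $C\rho_4\approx0.41$, whereas $C\rho^4\approx5.2$. The weight in Proposition 3 is $\underline\omega\approx646$. With these four simulated steps, the MPC is stabilizing at every horizon for every problem in $\mathcal P(6.9,\mathbb L_{0.93})$. With three steps and $N=1$, every rule fails on some problem in this class, by Theorem 8 and $\underline M\approx3.16$.

## 5. Conclusion

We determined the shortest rollout from which a CLF terminal cost can be computed, uniformly over linear tail loops with a given modal overshoot and poles in a centred disc or a symmetric real interval. Given only a decay rate, the known threshold $C\rho^M<1$ is optimal among all functions of the rollout. For real or well-damped poles, filtering the rollout before summing reduces the tail length from linear to logarithmic in the settling time, while an accurate terminal cost for real poles needs its square root. It remains open how large a region of attraction the shortest tails can provide for nonlinear loops.
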